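# THE UNIFORM CONVERGENCE OF MULTIGRID METHODS FOR NONSYMMETRIC ELLIPTIC VARIATIONAL INEQUALITIES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng (1993) proved that Mandel's multigrid method (MGM) converges for nonsymmetric, positive definite, diagonally dominant obstacle problems once the number $\nu$ of smoothing steps exceeds a grid-dependent threshold. We obtain a threshold and a rate that are independent of the grid and the obstacle. The setting is linear finite elements on uniformly refined triangulations of a polygon, for coercive operators with piecewise Lipschitz coefficients. With sufficiently damped PJOR or PSOR smoothing and large $\nu$, the two-grid method and the W-cycle contract from every feasible starting vector. Neither diagonal dominance nor a small nonsymmetric part is needed. For equal pre- and post-smoothing the convergence factor is $O(1/\log\nu)$, and this order is sharp. If the principal part is symmetric and the coarsest grid is fine enough, one PSOR step with any fixed $0<\omega<2$ suffices for uniform convergence. In three dimensions the worst-case factor with PJOR does not tend to zero as $\nu\to\infty$.

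## §1. The Multigrid Algorithm

Let $\Omega\subset R^2$ be a bounded Lipschitz polygon with a conforming triangulation $\mathcal T_0$. We study the obstacle problem for the form

$$a(u,v)=\int_\Omega \big(\mathcal A\nabla u\cdot\nabla v+(\beta\cdot\nabla u)v+a_0uv\big)\,dx .$$

The matrix $\mathcal A$ is uniformly positive definite and need not be symmetric. We assume that $\mathcal A$ and $\beta$ are Lipschitz on each triangle of $\mathcal T_0$, that $a_0$ is bounded, and that for some $\alpha>0$

$$\|v\|_a^2:=a(v,v)\ge\alpha\|v\|^2,\qquad v\in H_0^1(\Omega).\tag{1.1}$$

Here $\|\cdot\|$, $\|\cdot\|_U$ and $\|\cdot\|_0$ denote the norms of $H^1(\Omega)$, $H^1(U)$ and $L^2(\Omega)$. The skew part of $a$ is $a_-(u,v)=\frac12(a(u,v)-a(v,u))$.

Repeatedly joining edge midpoints gives triangulations $\mathcal T_k$ with maximal diameters $h_k=2^{-k}h_0$ and sets of interior nodes $G^k$. Let $S_k$ be the space of continuous piecewise linear functions, with nodal basis $\varphi_x^k$, and let $V_k=S_k\cap H^1_0(\Omega)$. We identify functions with nodal vectors. The Euclidean norm on level $k$ is $|\cdot|_k$, and $\langle\cdot,\cdot\rangle$ is the Euclidean product on the current level $l$. With $\langle A_lu,v\rangle=a(u,v)$ and arbitrary vectors $b,c$, the discrete problem is

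$$(\mathrm P_l)\qquad A_lu\ge b,\quad u\ge c,\quad \langle A_lu-b,u-c\rangle=0 .$$

A smoothing step performs the updates

$$u_i\leftarrow\max\{c_i,\ u_i+\omega(b-A_lu)_i/(A_l)_{ii}\}$$

simultaneously (PJOR) or in an arbitrary fixed order (PSOR). Fix a coarsest level $k_0\ge0$. On a level $l>k_0$, one cycle of MGM acts on a feasible vector $u\ge c$ as follows.

(1) Apply $\nu_1$ smoothing steps.

(2) Form the defect problem $(\mathrm P_H)$. This is $(\mathrm P_{l-1})$ with the data

$$b_H=P^T(b-A_lu),\qquad c_H(p)=\max\{c(x)-u(x):x\in G^l,\ \varphi_p^{l-1}(x)>0\},\tag{1.2}$$

where $P$ represents the inclusion $V_{l-1}\subset V_l$. If $l-1=k_0$, let $\tilde v$ be its solution. Otherwise let $\tilde v$ be the result of two cycles started from $0$. Replace $u$ by $u+\tilde v$.

(3) Apply $\nu_2$ smoothing steps.

Thus MGM means the W-cycle, and the two-grid method (TWG) is the case $k_0=l-1$. Put $\nu=\nu_1+\nu_2$. For fixed $k_0$, a cycle costs $O((1+\nu)\dim V_l)$ operations. We call $v\in V_{l-1}$ *admissible* if $v\ge c_H$. Zero is admissible, and $u+v\ge c$ for every admissible $v$.

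Let $u^*$ solve $(\mathrm P_l)$, and put $\lambda=A_lu^*-b\ge0$ and $g=u^*-c\ge0$. The errors $e=u-u^*$ of feasible vectors form the set $K=\{e\in V_l:e\ge-g\}$. We measure them by

$$E(e)=\tfrac12a(e,e)+\langle\lambda,e\rangle .\tag{1.3}$$

Since $\lambda_ig_i=0$, each product $\lambda_ie_i$ is nonnegative on $K$, and so $E(e)\ge\frac\alpha2\|e\|^2$. For symmetric $a$, $E$ is the usual energy error. We say that MGM *has contraction number at most* $\rho$ if one cycle multiplies $E$ by at most $\rho$, for all $b,c$ and all feasible starting vectors. The iterates then satisfy

$$\|u^j-u^*\|\le(\sqrt\rho\,)^j\,\big(2E(u^0-u^*)/\alpha\big)^{1/2},$$

so $\sqrt\rho$ bounds the convergence factor.

The method goes back to Mandel [1], who treated symmetric matrices. Building on [2], Zeng [3, Theorems 3.1 and 3.2] proved convergence for nonsymmetric, positive definite, diagonally dominant matrices and large $\nu$. His estimate draws all of the contraction from the smoother, so for the five-point Laplacian it needs $\nu$ of order at least $h_l^{-2}$.

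For symmetric problems, Kornhuber [4] obtained asymptotic rates, and Tai [5] and Badea [6] obtained global multilevel rates that depend on the number of levels. Park [7] recently derived sharp mesh-dependent bounds. These analyses rest on energy minimization; see also the survey [8]. For nonsymmetric problems, Bueler and Farrell [9] observed nearly mesh-independent convergence of a related method in experiments. We know of no earlier grid-independent bound for the nonsymmetric algorithm above. Nor do we know of a sharp grid-independent law for the dependence on $\nu$, even in the symmetric case.

We prove three results.

- For small $\omega$ and large $\nu$, the contraction number is $O(1/\log\nu)$, and it is $O(1/\log^2\nu)$ if $\nu_1=\nu_2$. The bounds are uniform in $l$ and $k_0$ (Theorem 3.1).
- If $\mathcal A$ is symmetric and $k_0$ is large enough, one smoothing step gives uniform convergence (Theorem 3.2).
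- The order $1/\log^2\nu$ is sharp, and in three dimensions there is no uniform decay in $\nu$. Both examples use the Laplacian and PJOR (Theorem 4.1).

The convergence theorems assume nothing about the contact set or strict complementarity. Unlike the algebraic theorems of [3], they use the planar finite element structure, and their constants depend on the coefficients. We make no claim about the V-cycle or about uniform convergence in three dimensions.

We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on $\Omega$, $\mathcal T_0$, the coefficients and $\omega$, and we write $X\simeq Y$ for a two-sided bound. Three standard facts will be used. First, scaling gives

$$\|v\|_0\simeq2^{-k}|v|_k,\qquad\|v\|\lesssim|v|_k,\qquad\|\nabla v\|_{L^2(T)}\simeq\operatorname{osc}_Tv\qquad(v\in S_k,\ T\in\mathcal T_k).\tag{1.4}$$

Second, let $Q_k$ be the $L^2$ projection onto $V_k$, with $Q_{-1}=0$. The *components* $v_k=(Q_k-Q_{k-1})v$ of $v\in V_l$ satisfy [10]

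$$\|v\|^2\simeq\sum_{k=0}^l|v_k|_k^2 .\tag{1.5}$$

Third, the strengthened Cauchy–Schwarz inequality

$$|a(u,v)|+|(u,v)_{H^1}|\lesssim2^{-|j-k|/2}|u|_j|v|_k\qquad(u\in S_j,\ v\in S_k)\tag{1.6}$$

holds. To obtain it, integrate by parts on the triangles of the coarser grid so that no derivative falls on the finer function, and apply the inverse trace inequality.

## §2. The Smoothing Property of PJOR and PSOR

Call a vector $r$ a *residual* of $e\in K$ if

$$a(e,w-e)+\langle\lambda-r,w-e\rangle\ge0\qquad\text{for all }w\in K.\tag{2.1}$$

Split $A_l=D-L-U$ into its diagonal and strictly triangular parts. Put $M=D/\omega$ for PJOR and $M=D/\omega-L$ for PSOR. Let $e^0\in K$, let $e^j$ be the error after $j$ smoothing steps, and put $\delta^j=e^j-e^{j-1}$. The update formula says that $M\delta^j+A_le^{j-1}+\lambda$ is nonnegative and complementary to $e^j+g$. Hence

$$r^j=(A_l-M)\delta^j\ \text{ is a residual of }e^j,\qquad|r^j|_l\lesssim|\delta^j|_l .\tag{2.2}$$

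The first lemma is a discrete, nonsymmetric analogue of the regularizing effect for parabolic inequalities [11].

**Lemma 2.1.** *There is $\omega_0>0$, independent of $l,b,c$, such that for fixed $0<\omega\le\omega_0$ both* PJOR *and* PSOR *satisfy*

$$E(e^m)+m|r^m|_l^2\lesssim E(w)+m^{-1}|e^0-w|_l^2\qquad(m\ge1,\ w\in K).$$

*Proof.* Let $W$ be the diagonal matrix of the column sums of $M$, and put $R=M-A_l-W$. Then

$$\langle Rx,y\rangle=\sum_{i\ne j}M_{ij}x_j(y_i-y_j)-a(x,y).$$

By (1.4), $|\langle Rx,y\rangle|\le C|x|_l\|y\|_a$ with $C$ independent of $\omega$. Also $W_{ii}=D_{ii}/\omega+O(1)$ and $D_{ii}\simeq1$. We may therefore choose $\omega_0$ so that $W$ is positive and, with $|x|_W^2=\langle Wx,x\rangle$,

$$|\langle Rx,y\rangle|\le\tfrac18|x|_W^2+\tfrac18\|y\|_a^2 .\tag{2.3}$$

Write $E_j=E(e^j)$ and $p_j=|\delta^j|_W^2$. By (2.2),

$$\langle(W+R)\delta^j+A_le^j+\lambda,\ e^j-w\rangle\le0\qquad(w\in K).\tag{2.4}$$

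We have

$$2\langle W\delta^j,e^j-w\rangle=|e^j-w|_W^2-|e^{j-1}-w|_W^2+p_j,\qquad a(e^j,e^j-w)\ge\tfrac34\|e^j\|_a^2-C\|w\|_a^2 .$$

Inserting these and (2.3) into (2.4) and summing over $j$ gives

$$\sum_{j=1}^m(E_j+p_j)\lesssim mE(w)+|e^0-w|_l^2 .\tag{2.5}$$

Next take $w=e^{j-1}$ in (2.4). Since

$$a(e^j,\delta^j)+\langle\lambda,\delta^j\rangle=E_j-E_{j-1}+\tfrac12\|\delta^j\|_a^2+a_-(e^j,\delta^j),$$

we obtain

$$E_j-E_{j-1}+\tfrac12p_j\le C\sqrt{E_j}\,\|\delta^j\|_a .\tag{2.6}$$

For $j\ge2$, add (2.4) at step $j$ with $w=e^{j-1}$ to (2.4) at step $j-1$ with $w=e^j$. The result is $\langle(W+R)(\delta^j-\delta^{j-1}),\delta^j\rangle+\|\delta^j\|_a^2\le0$. By (2.3),

$$p_j-p_{j-1}+\|\delta^j\|_a^2\le0 .\tag{2.7}$$

Put $\Phi_j=jE_j+j^2p_j/6$. For $j\ge2$ we have $(2j-1)/6\le(j-1)/2$, so (2.6) and (2.7) give

$$\Phi_j-\Phi_{j-1}\le E_j+C(j-1)\sqrt{E_j}\,\|\delta^j\|_a-\tfrac16(j-1)^2\|\delta^j\|_a^2\lesssim E_j .$$

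Hence $\Phi_m\lesssim mE(w)+|e^0-w|_l^2$ by (2.5). Divide by $m$ and use (2.2). ∎

If $\mathcal A$ is symmetric, then $a_-(u,v)=\frac12\int_\Omega\beta\cdot(v\nabla u-u\nabla v)$. Integration by parts on the triangles of $\mathcal T_0$ and the multiplicative trace inequality then give

$$|a_-(u,v)|\lesssim\|u\|_0^{1/2}\|u\|^{1/2}\|v\| .\tag{2.8}$$

**Lemma 2.2.** *Let $\mathcal A$ be symmetric. Fix $0<\omega<2$ for* PSOR, *or $0<\omega<2/3$ for* PJOR. *There is $\sigma>0$ such that, for all sufficiently large $l$,*

$$E(e^1)+\sigma|r^1|_l^2\le(1+Ch_l)E(e^0).$$

*Proof.* Put $\delta=\delta^1$. The lower order terms contribute $O(h_l)$ to the entries of $A_l$. For PSOR this gives

$$\langle M\delta,\delta\rangle-\tfrac12a(\delta,\delta)=\big(\tfrac1\omega-\tfrac12+O(h_l)\big)\langle D\delta,\delta\rangle .$$

For PJOR we use $a(\delta,\delta)\le(3+O(h_l))\langle D\delta,\delta\rangle$, which holds because a triangle has three vertices. In both cases $\langle M\delta,\delta\rangle-\frac12a(\delta,\delta)\ge\sigma'|\delta|_l^2$ for large $l$, with a fixed $\sigma'>0$. Since $\langle M\delta+A_le^0+\lambda,\delta\rangle\le0$, it follows that

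$$E(e^1)-E(e^0)\le-\sigma'|\delta|_l^2+|a_-(\delta,e^0)| .$$

By (2.8) and (1.4), the last term is at most $Ch_l^{1/2}|\delta|_l\|e^0\|$. Young's inequality and (2.2) finish the proof. ∎

## §3. The Convergence of MGM

We follow Hackbusch's division of the linear theory into a smoothing property and an approximation property [12]. The main task is to prove an approximation property for the nonlinear correction (1.2), together with a dual version. These are Lemmas 3.4 and 3.6.

Let $e\in K$ be the error from which $(\mathrm P_H)$ is formed. Let $v^*$ be the solution of $(\mathrm P_H)$, and put $e^*=e+v^*$. The functional (1.3) belonging to $(\mathrm P_H)$ is

$$E_H(w)=\tfrac12a(w,w)+\lambda_H(w),\qquad\lambda_H(w)=a(e^*,w)+\langle\lambda,w\rangle ,$$

and $\lambda_H(v-v^*)\ge0$ for every admissible $v$.

**Lemma 3.1.** *For every admissible $v$,*

$$E(e+v)=E(e^*)+E_H(v-v^*)-a_-(e^*,v-v^*),\tag{3.1}$$

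$$E(e+v)\simeq E(e^*)+E_H(v-v^*).\tag{3.2}$$

*Proof.* Expanding $E$ at $e^*$ gives (3.1), and with it the upper bound for $E(e+v)$. For the lower bound, skew symmetry gives

$$|a_-(e^*,v-v^*)|=|a_-(e+v,v-v^*)|\le CE(e+v)+\tfrac12E_H(v-v^*).\qquad∎$$

We need some notation. Let $I:V_l\to V_{l-1}$ be nodal interpolation. For $v\in V_l$ and a node $x$ of $\mathcal T_l$, put

$$v^\sharp(x)=\max\{\operatorname{osc}_Tv:x\in T\in\mathcal T_l\}.$$

Then $|v-Iv|\le v^\sharp$ at the nodes, and $|v^\sharp|_l\lesssim\|v\|$. Hence $\|Iv\|\lesssim\|v\|$.

For a function $q$ on the nodes of $\mathcal T_l$ and $0\le m\le l$, put

$$N_m(q)^2=\sum_{T'\in\mathcal T_{l-m}}\max_{x\in T'}q(x)^2 .$$

If $v$ is linear on $T'\in\mathcal T_k$ and $T\in\mathcal T_l$ lies in $T'$, then $\operatorname{osc}_Tv=2^{k-l}\operatorname{osc}_{T'}v$. Since a node belongs to a bounded number of triangles of each grid,

$$N_m(q)\lesssim|q|_l,\qquad N_m(v)+2^{l-k}N_m(v^\sharp)\lesssim|v|_k\quad(v\in V_k,\ l-m\le k\le l).\tag{3.3}$$

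For $v\in V_k$ and $0\le y\in S_k$, let $[v]_y\in V_k$ have the nodal values $\max\{-y,\min\{v,y\}\}$. Its oscillation on $T\in\mathcal T_k$ is at most $\operatorname{osc}_Tv+\operatorname{osc}_Ty$, so

$$\|[v]_y\|_T\lesssim\|\nabla v\|_{L^2(T)}+\|y\|_T .\tag{3.4}$$

Write $w\prec v$ if $w$ lies between $0$ and $v$ at every node of $\mathcal T_l$. Note that $w\prec v\in K$ implies $w\in K$. The following observation is close to the idea behind Tai's nonlinear interpolation [5].

**(O)** Let $v\in V_l$ and $w\in V_{l-1}$. Suppose that at each $p\in G^{l-1}$ with $w(p)\ne0$, the value $w(p)$ has the sign of $v(p)$ and $|w(p)|\le|v(p)|-v^\sharp(p)$. Then $w\prec v$. If $v=e$, then $-w$ is admissible.

Indeed, a fine node $x$ with $\varphi_p^{l-1}(x)>0$ shares a fine triangle with $p$, so $w(p)$ lies between $0$ and $v(x)$. Interpolating gives $w\prec v$. For $v=e$ we also get $w(p)\le\max\{e(x),0\}\le e(x)+g(x)$, which is admissibility of $-w$.

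The next lemma expresses the fact that small sets in the plane have logarithmically small capacity.

**Lemma 3.2.** *Let $m\ge0$, $n\ge1$ and $m+n\le l$. For every $q$ there is $y\in S_{l-1}$ such that $y\ge|q|$ at the nodes of $\mathcal T_l$ and*

$$\|y\|\lesssim n^{-1/2}N_m(q),\qquad|y|_l\lesssim2^{m+n}N_m(q),\qquad\operatorname{osc}_Ty\le2^{-m}\min_Ty\quad(T\in\mathcal T_l).$$

*Proof.* For $l-m-n\le k<l-m$, define $y_k\in S_k$ by the nodal values

$$y_k(p)=\max_x|q(x)|\exp(1-|x-p|/h_k).$$

If $x\in T'\in\mathcal T_k$, then $y_k\ge|q(x)|$ at all vertices of $T'$, and hence at $x$. The values of $y_k$ at two vertices of $T'$ differ by a factor at most $\exp(1)<3$. Hence $\operatorname{osc}_Ty_k\le2^{-m}\min_Ty_k$ for $T\in\mathcal T_l$. Moreover,

$$|y_k|_k^2\le\sum_{T'\in\mathcal T_{l-m}}\max_{T'}q^2\ \sum_p\exp\big(2-2\operatorname{dist}(p,T')/h_k\big)\lesssim N_m(q)^2 .$$

Let $y$ be the arithmetic mean of these $n$ functions. By (1.6),

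$$\|y\|^2\lesssim n^{-2}\sum_k|y_k|_k^2\lesssim N_m(q)^2/n .$$

The bound for $|y|_l$ follows from $|y_k|_l\simeq2^{l-k}|y_k|_k$. The other two properties pass to the mean. ∎

The following perturbation argument takes the place of elliptic regularity.

**Lemma 3.3.** *There is $\theta\in(3/4,1)$, independent of $l$, such that for $t=\theta$ and $t=\theta^{-1}$ the components of every $v\in V_l$ satisfy*

$$\sum_kt^{2(l-k)}|v_k|_k^2\lesssim a\Big(v,\sum_kt^{2(l-k)}v_k\Big).$$

*Proof.* Let $w$ have the components $w_k=t^{l-k}v_k$. The right side equals

$$a(w,w)+\sum_{j,k}(t^{j-k}-1)a(w_j,w_k).$$

By (1.1) and (1.5), the first term is at least a fixed positive multiple of $\sum_k|w_k|_k^2$. By (1.6), the second is bounded in modulus by

$$C\sum_{i\in\mathbb Z}|t^i-1|2^{-|i|/2}\ \sum_k|w_k|_k^2 .$$

The sum over $i$ tends to zero as $t\to1$. ∎

**Lemma 3.4** (approximation property). *There is a constant $n_0\ge1$ such that, if $r$ is a residual of $e\in K$ and $n_0\le n\le l/2$, then*

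$$E(e^*)+N_n(e^\sharp)^2\lesssim n^{-1}\|e\|^2+16^n|r|_l^2 .$$

*Proof.* *Step 1: a majorant.* Let $e_k$ be the components of $e$, and put

$$X^2=\sum_k\theta^{2(l-k)}|e_k|_k^2,\qquad Y=X+\theta^n\|e\|,\qquad z=\sum_{k>l-n}\theta^{2(l-k)}e_k .$$

By (1.5), $Y\lesssim\|e\|$ and $\|z\|\lesssim X$. By Lemma 3.3 and (1.5),

$$X^2\lesssim|a(e,z)|+\theta^{2n}\|e\|^2 .\tag{3.5}$$

Apply (3.3) to the components with $k>l-n$, and sum by the Cauchy–Schwarz inequality, using $1/2<\theta<1$. The remaining part $\bar e=Q_{l-n}e$ is linear on the triangles of $\mathcal T_{l-n}$, so $N_n(\bar e^\sharp)\lesssim2^{-n}\|\bar e\|\lesssim 2^{-n}\|e\|$. This gives

$$N_n(z)+N_n(e^\sharp)\lesssim Y.\tag{3.6}$$

Let $\tau\in(0,1]$ be a constant, to be fixed in Step 2, and choose $n_0$ with $2^{-n_0}\le\tau$. Lemma 3.2, with $m=n$ and $q=|z|+e^\sharp/\tau$, gives $y\ge q$ such that

$$\max\{\operatorname{osc}_Te,\ \operatorname{osc}_Ty\}\le\tau\min_Ty\qquad(T\in\mathcal T_l),\tag{3.7}$$

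$$B:=|r|_l|y|_l+\|e\|\|y\|+\|y\|^2\lesssim\big(4^n|r|_l+n^{-1/2}\|e\|\big)Y .\tag{3.8}$$

*Step 2: the energy where $e$ is small.* We apply Widman's hole-filling device [13] to level sets. Put $\xi=r-A_le$. By (2.1), the vector $\lambda-\xi$ is nonnegative and vanishes unless $e_i=-g_i\le0$. Consequently

$$\xi_if_i\ge\lambda_if_i\ge0\qquad\text{for all }i,\text{ whenever }f\prec e.\tag{3.9}$$

For $j\ge0$ put $t_j=(1+2\tau)^j$ and $f^j=[e]_{t_jy}\in V_l$. Let $\Omega_j$ be the union of the triangles of $\mathcal T_l$ having a vertex at which $|e|\le t_jy$, and put $F_j=\|e\|_{\Omega_j}^2$.

Let $j\ge1$. By (3.7), $|e|\le(t_{j-1}(1+\tau)+\tau)y\le t_jy$ at every node of $\Omega_{j-1}$. Thus $f^j=e$ on $\Omega_{j-1}$. On a triangle outside $\Omega_j$, (3.7) shows that $e$ has one sign, so $f^j=\pm t_jy$ there. On the remaining triangles we use (3.4). Altogether,

$$|a(e-f^j,f^j)|\le C(F_j-F_{j-1}+t_j^2B).$$

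Also $a(e,f^j)+\langle\xi,f^j\rangle=\langle r,f^j\rangle\le t_jB$. By (1.1) and (3.9),

$$\|f^j\|^2+\langle\xi,f^j\rangle\le C_1(F_j-F_{j-1}+t_j^2B),\tag{3.10}$$

where $C_1$ does not depend on $\tau$.

Since $F_{j-1}\le\|f^j\|^2$, we get $F_{j-1}\le\kappa(F_j+t_j^2B)$ with $\kappa=C_1/(1+C_1)$. Fix $\tau$ so that $\kappa(1+2\tau)^2<1$. The $F_j$ are bounded by $\|e\|^2$, so iteration gives

$$F_1\le B\sum_{j\ge2}\kappa^{j-1}t_j^2\lesssim B .$$

With $f=f^1$, (3.10) now yields

$$F_0+\|f\|^2+\langle\xi,f\rangle\lesssim B.\tag{3.11}$$

*Step 3: the bound for $Y$.* Put $z'=[z]_{|f|}$, where $|f|$ is formed at the nodes. By (3.4) and (3.9),

$$\|z'\|\lesssim X+\sqrt B,\qquad|\langle\xi,z'\rangle|\le\langle\xi,f\rangle .$$

At a node where $|e|>y$ we have $|f|\ge y\ge|z|$. Hence $z-z'$ is supported in $\Omega_0$, and (3.11) gives

$$|a(e,z)|\le|\langle r,z'\rangle|+|\langle\xi,z'\rangle|+|a(e,z-z')|\lesssim B+\sqrt B\,X .$$

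By (3.5), $Y^2\lesssim B+\theta^{2n}\|e\|^2$. Since $\theta^{2n}\|e\|^2\lesssim n^{-1/2}\|e\|Y$, (3.8) implies $Y\lesssim4^n|r|_l+n^{-1/2}\|e\|$. Therefore

$$Y^2+B\lesssim n^{-1}\|e\|^2+16^n|r|_l^2 .\tag{3.12}$$

*Step 4: an admissible correction.* Put $w=I(e-f)$. Since $t_1y\ge e^\sharp$, observation (O) shows that $-w$ is admissible and that $e-w\prec e$. We have

$$e-w=(e-Ie)+If,\qquad e-Ie=e_l-Ie_l .$$

Thus $\|e-w\|\lesssim X+\sqrt B$. Because $y\in S_{l-1}$, we also have $|e-w|\le e^\sharp+t_1y\le2t_1y$ at the fine nodes. Together with $|e-w|\le|e|$, this gives $|e-w|\le2|f|$. By (3.9) and (3.11),

$$\langle\lambda,e-w\rangle\le2\langle\xi,f\rangle\lesssim B .$$

By (3.2), $E(e^*)\lesssim E(e-w)\lesssim Y^2+B$. Now apply (3.6) and (3.12). ∎

To exploit post-smoothing, we show that the corrected error is close, in the Euclidean norm, to an element of $K$ with small $E$. This needs a truncation argument of De Giorgi type that does not use a discrete maximum principle.

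**Lemma 3.5.** *Let $1\le n\le l$, $v\in V_{l-1}$ and $0\le y_0\in S_{l-1}$, with $\|v\|+\sqrt n\,\|y_0\|\le\Gamma$. There is $y\in S_{l-1}$ with $y\ge y_0$ such that $w=v-[v]_y$, formed on level $l-1$, satisfies*

$$a(v,w)\ge\tfrac\alpha4\|w\|^2-C\Gamma^2/n,\qquad|y-y_0|_l\lesssim2^n\Gamma .$$

*Proof.* Given $y_j$, put

$$w_j=v-[v]_{y_j},\qquad\Sigma_j=\operatorname{supp}w_j,\qquad F_j=\int_{\Sigma_j}|\nabla v|^2 .$$

At a node $p$ of $\mathcal T_{l-1}$, let $q(p)$ be the largest oscillation of $w_j$ on a triangle of $\mathcal T_{l-1}$ containing $p$. Put $q=0$ at the other fine nodes. By (1.4) and (3.4), $N_0(q)\lesssim\sqrt{F_j}+\|y_j\|$. Let $y_{j+1}-y_j$ be the majorant of $q$ given by Lemma 3.2 with $m=0$. Then

$$\sqrt n\,\|y_{j+1}-y_j\|+2^{-n}|y_{j+1}-y_j|_l\lesssim\sqrt{F_j}+\|y_j\| .\tag{3.13}$$

Clearly $\Sigma_{j+1}\subset\Sigma_j$. A coarse triangle $T\subset\Sigma_{j+1}$ has a vertex at which $|w_j|>\operatorname{osc}_Tw_j$. So $w_j$ has a strict sign on $T$, and $v-w_j=\pm y_j$ there. Using (3.4) on the other triangles of $\Sigma_j$, we find

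$$F_{j+1}\le2\|w_j\|^2+2\|y_j\|^2,\qquad\|v-w_j\|_{\Sigma_j}^2\lesssim F_j-F_{j+1}+\|y_j\|^2 .\tag{3.14}$$

Since $a(v,w_j)=a(w_j,w_j)+a(v-w_j,w_j)$, it follows that

$$a(v,w_j)\ge\tfrac\alpha2\|w_j\|^2-C_2(F_j-F_{j+1}+\|y_j\|^2).\tag{3.15}$$

Put $\varepsilon=\alpha/(8C_2)$. Stop at the first $j$ for which $F_j\le(1+\varepsilon)F_{j+1}$ or $j=\lceil\sqrt n\,\rceil$, and take $y=y_j$. For $i\le j$ we have $F_i\le(1+\varepsilon)^{-i}\Gamma^2$. The factor $(1+Cn^{-1/2})^j$ is bounded, so (3.13) gives $\|y_i\|\lesssim\Gamma/\sqrt n$ for $i\le j$. Summing (3.13) then gives $|y_j-y_0|_l\lesssim2^n\Gamma$.

If the first stopping condition holds, (3.14) gives

$$F_j-F_{j+1}\le2\varepsilon(\|w_j\|^2+\|y_j\|^2).$$

If the second holds, then $F_j\le(1+\varepsilon)^{-\sqrt n}\Gamma^2\lesssim\Gamma^2/n$. In either case (3.15) proves the assertion. ∎

**Lemma 3.6** (dual approximation property). *Let $\tilde v$ be admissible and $1\le n\le l/2$. Put*

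$$\tilde e=e+\tilde v,\qquad\Delta=E_H(\tilde v-v^*),\qquad\Gamma=\|\tilde e\|+N_n(e^\sharp).$$

*Then there is $w\in K$ with*

$$E(w)\lesssim\Gamma^2/n+\Delta,\qquad|\tilde e-w|_l\lesssim4^n\Gamma .$$

*Proof.* Define $s\in V_{l-1}$ by $a(s,\cdot)=a(\tilde e-I\tilde e,\cdot)$ on $V_{l-1}$, and let $s_k$ be its components. We have $|\tilde e-I\tilde e|_l\lesssim\Gamma$. Lemma 3.3 with $t=\theta^{-1}$ and (1.6) give

$$\sum_k\theta^{-2(l-k)}|s_k|_k^2\lesssim\Gamma\sum_k2^{-(l-k)/2}\theta^{-2(l-k)}|s_k|_k .$$

Since $\sqrt2\,\theta>1$, the Cauchy–Schwarz inequality yields $|s_k|_k\lesssim\theta^{l-k}\Gamma$. For $s'=\sum_{k>l-n}s_k$, we conclude from (1.5) and (3.3) that

$$\|s'\|+N_n(s')\lesssim\Gamma,\qquad\|s-s'\|\lesssim\theta^n\Gamma .$$

Let $y_0$ be the majorant of $|s'|+\tilde e^\sharp+e^\sharp$ given by Lemma 3.2 with $m=n$. Then $\sqrt n\,\|y_0\|\lesssim\Gamma$ and $|y_0|_l\lesssim4^n\Gamma$. Apply Lemma 3.5 to $v=I\tilde e+s'$ and $y_0$, obtaining $y$ and $w=v-[v]_y$. At the fine nodes,

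$$|\tilde e-w|\le\tilde e^\sharp+|s'|+y\le2y ,$$

which proves the second assertion.

At a coarse node $p$ with $w(p)\ne0$, the value $w(p)$ has the sign of $\tilde e(p)$, and

$$|w(p)|\le|\tilde e(p)|-\tilde e^\sharp(p)-e^\sharp(p).$$

By (O), $w\prec\tilde e$, so $w\in K$. If $w(p)>0$ and $x$ is a fine node with $\varphi_p^{l-1}(x)>0$, the same inequality gives

$$\tilde v(p)-w(p)\ge e^\sharp(p)-e(p)\ge-e(x)-g(x).$$

If $w(p)\le0$, then $\tilde v(p)-w(p)\ge\tilde v(p)\ge c_H(p)$. Hence $\tilde v-w$ is admissible, and so $\lambda_H(w)\le\lambda_H(\tilde v-v^*)\le\Delta$.

Since $a(\tilde e,w)=a(v+s-s',w)$, we arrive at

$$a(v,w)+\langle\lambda,w\rangle=\lambda_H(w)+a(\tilde v-v^*,w)-a(s-s',w)\le\Delta+C(\sqrt\Delta+\theta^n\Gamma)\|w\| .$$

Lemma 3.5 and Young's inequality give $E(w)\lesssim\Gamma^2/n+\Delta$. ∎

**Theorem 3.1.** *Under the assumptions of* §1, *let* PJOR *or* PSOR *be used with a fixed $0<\omega\le\omega_0$. There are constants $C$ and $\nu_0$, depending only on $\Omega$, $\mathcal T_0$, the coefficients and $\omega$, with the following property. If $\nu=\nu_1+\nu_2\ge\nu_0$, then for all $l>k_0\ge0$* MGM, *and in particular* TWG, *has contraction number at most $C\eta\le1/2$, where*

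$$\eta=\min\Big\{\frac1{\log(2+\nu)},\ \frac1{\log^2(2+\min\{\nu_1,\nu_2\})}\Big\}.$$

*Proof.* Let $e^0$ be the initial error, and let $e,\tilde e,e^+$ be the errors after steps (1), (2), (3). Put $E_0=E(e^0)$ and $\Delta=E_H(\tilde v-v^*)$. Taking $w$ equal to the starting error in Lemma 2.1 shows that a smoothing phase increases $E$ by at most a constant factor. With (3.2) this gives

$$E(e)+E_H(-v^*)\lesssim E_0,\qquad E(e^+)\lesssim E(\tilde e)\lesssim E(e^*)+\Delta\lesssim E(e)+\Delta .\tag{3.16}$$

Let $n\ge n_0$. We claim that

$$E(e^+)\lesssim\begin{cases}E_0/n+\Delta&\text{if }\max\{\nu_1,\nu_2\}\ge32^n,\\ E_0/n^2+\Delta&\text{if }\min\{\nu_1,\nu_2\}\ge32^n.\end{cases}\tag{3.17}$$

Suppose first that $l<2n$. Then $|v|_l^2\lesssim16^n\|v\|^2$ on $V_l$. By Lemma 2.1 with $w=0$, a phase of at least $32^n$ smoothing steps multiplies $E$ by at most $C2^{-n}$. So (3.17) follows from (3.16).

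Now let $l\ge2n$, and let $\Gamma$ be as in Lemma 3.6. By (3.3) and (3.16), we always have $\Gamma^2\lesssim E_0+\Delta$. If $\nu_1\ge32^n$, then by Lemma 2.1 $e$ has a residual with $|r|_l^2\lesssim32^{-n}E_0$. Lemma 3.4 and (3.16) then give

$$E(e^+)+\Gamma^2\lesssim E_0/n+\Delta .$$

If $\nu_2\ge32^n$, apply Lemma 2.1 to step (3), with the $w$ of Lemma 3.6. This gives

$$E(e^+)\lesssim\Gamma^2/n+\Delta+2^{-n}\Gamma^2\lesssim\Gamma^2/n+\Delta .$$

These bounds prove both cases of (3.17).

In each case take $n$ as large as possible, and use (3.16) if no $n\ge n_0$ is available. We obtain $E(e^+)\lesssim\eta E_0+\Delta$.

Let $\rho_l$ be the least bound for the contraction number on level $l$, with $\rho_{k_0}=0$. It covers all data, including those of defect problems. Therefore $\Delta\le\rho_{l-1}^2E_H(-v^*)$, and

$$\rho_l\le C_3(\eta+\rho_{l-1}^2)$$

with a constant $C_3\ge1$. Choose $\nu_0$ so that $4C_3^2\eta\le1$ whenever $\nu\ge\nu_0$. Induction gives $\rho_l\le2C_3\eta\le1/2$. ∎

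When the nonsymmetry comes only from convection, a condition on the coarsest grid can replace the conditions of strong damping and large $\nu$. A condition of this kind is familiar from the linear theory [14].

**Theorem 3.2.** *Under the assumptions of* §1, *let $\mathcal A$ be symmetric. Fix $\nu_1\ge1$ and $\nu_2\ge0$, and use* PSOR *with a fixed $0<\omega<2$ or* PJOR *with a fixed $0<\omega<2/3$. There are $k_*$ and $\rho<1$, depending only on $\Omega$, $\mathcal T_0$, the coefficients, $\omega$, $\nu_1$ and $\nu_2$, such that* MGM *has contraction number at most $\rho$ for all $l>k_0\ge k_*$.*

*Proof.* We keep the notation of the preceding proof. The symbol $o(1)$ denotes quantities that tend to zero as $l\to\infty$, uniformly in $k_0,b,c$ and $e^0$. Let $r$ be the residual (2.2) of the last pre-smoothing step. Lemma 2.2 gives

$$E(e)+\sigma|r|_l^2\le(1+o(1))E_0,\qquad E(e^+)\le(1+o(1))E(\tilde e).\tag{3.18}$$

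Lemma 3.4, with a sufficiently large fixed $n$, gives for large $l$

$$E(e^*)\le\tfrac14E(e)+C_4|r|_l^2 .\tag{3.19}$$

Choose $\rho\in(1/2,1)$ with $(1-\rho^2)C_4\le\sigma/4$.

Suppose that $l-1=k_0$, or that the assertion holds on level $l-1$. Then $\Delta\le\rho^2E_H(-v^*)$. Also $E(e^*)+E_H(-v^*)\lesssim E_0$ by (3.2). Apply Lemma 3.6 to the exact correction $v^*$, with $n=\lfloor l/4\rfloor$. By (1.4),

$$\|e^*\|_0\lesssim\|w\|+2^{-l}|e^*-w|_l\lesssim(n^{-1/2}+2^{2n-l})\sqrt{E_0}=o(1)\sqrt{E_0}.$$

By (2.8), the skew term in (3.1) is therefore $o(1)E_0$, both for $v=0$ and for $v=\tilde v$. Using (3.1) twice and then (3.19), we get

$$\begin{aligned}E(\tilde e)&\le E(e^*)+\rho^2\big(E(e)-E(e^*)\big)+o(1)E_0\\&\le\frac{1+3\rho^2}4\big(E(e)+\sigma|r|_l^2\big)+o(1)E_0 .\end{aligned}$$

By (3.18),

$$E(e^+)\le\Big(\frac{1+3\rho^2}4+o(1)\Big)E_0 .$$

We have $(1+3\rho^2)/4<\rho$ for $1/3<\rho<1$. Hence there is $k_*$ such that $E(e^+)\le\rho E_0$ whenever $l>k_*$. This completes the induction on $l$. ∎

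## §4. The Sharpness of the Convergence Rate

In this section $\Omega=(0,1)^d$ with $d=2$ or $3$, and $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$. Let $\mathcal T_k$ be the standard Kuhn triangulation of the cubic grid of width $2^{-k-1}$. Then $A_k$ is a multiple of the $(2d+1)$-point Laplacian. The algorithm of §1 is defined in the same way for $d=3$.

Our example reduces MGM to a linear method whose Dirichlet set is not resolved by the coarse grids, a situation studied in [15]. We use the following consequence of the discrete Sobolev inequality [16], applied on each simplex of $\mathcal T_k$. If $n\ge1$ and $v\in V_{k+n}$ vanishes on $G^k$, then

$$\|v\|_0^2\lesssim h_k^2\kappa_n\|v\|_a^2,\qquad\kappa_n=\begin{cases}n,&d=2,\\2^n,&d=3.\end{cases}\tag{4.1}$$

**Theorem 4.1.** *In this setting, use* PJOR *with $0<\omega\le1$ and $\nu_1=\nu_2=m\ge1$. For arbitrarily large $l$ there are data $b,c$ such that, for every $k_0<l$, some feasible $u^0\ne u^*$ produces iterates*

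$$u^j-u^*=\zeta^j(u^0-u^*),\qquad E(u^j-u^*)=\zeta^{2j}E(u^0-u^*),$$

*where $\zeta\gtrsim1/\log(2+\nu)$ if $d=2$, and $\zeta\gtrsim1$ if $d=3$.*

*Proof.* Let $l=k+n$, where $n\ge2$ and then $k$ will be chosen. Put $Z=G^k$. Take $(b,c)=(-1,0)$ on $Z$ and $(b,c)=(0,-1)$ at the other nodes. Then $u^*=0$, and $\lambda$ is the indicator vector of $Z$. Put

$$V_j^Z=\{v\in V_j:v=0\text{ on }Z\}.$$

Consider first a cycle started from $0$. All iterates on all levels are zero. Every problem that occurs has obstacle $0$ and load at most $-1$ at its nodes in $Z$. At its other nodes it has obstacle $-1$ and load $0$.

Now start from a sufficiently small element of $V_l^Z$. By continuity, the constraint is active exactly at the nodes in $Z$, in every smoothing step and every exact solve. By (1.2), the obstacles there remain $0$. So the cycle coincides with the linear cycle for the spaces $V_j^Z$, whose error operator is

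$$\mathcal M_l=J^m(\mathrm{Id}-\Pi+\mathcal M_{l-1}^2\Pi)J^m,\qquad\mathcal M_{k_0}=0 .$$

Here $\Pi$ is the $a$-orthogonal projection onto $V_{l-1}^Z$. The Jacobi operator $J$ on $V_l^Z$ is $a$-self-adjoint and has norm at most $1$. By induction, $\mathcal M_l$ is self-adjoint with spectrum in $[0,1]$. Its largest eigenvalue $\zeta$ satisfies

$$\zeta\ge\|(\mathrm{Id}-\Pi)J^m\psi\|_a^2/\|\psi\|_a^2\qquad(0\ne\psi\in V_l^Z).\tag{4.2}$$

Take for $u^0$ a small eigenvector for $\zeta$. Since $\langle\lambda,\cdot\rangle$ vanishes on $V_l^Z$, both asserted identities hold. It remains to estimate $\zeta$.

Let $\psi\in V_l^Z$ solve $a(\psi,v)=\int_\Omega v$ for all $v\in V_l^Z$. By (4.1),

$$\|\psi\|_a^2\lesssim h_k^2\kappa_n .\tag{4.3}$$

There are numbers $\mu_x$ such that

$$a(\psi,v)=\int_\Omega v-\sum_{x\in Z}\mu_xv(x)\qquad(v\in V_l).$$

Insert the nodal basis function of $V_0$. If $k$ is large enough, depending on $n$, then (4.3) gives $\sum_x|\mu_x|\gtrsim1$.

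For $x\in Z$ put $\chi_x=\varphi_x^l-2^{1-d}\varphi_x^{l-1}$. By scaling, $\nabla\chi_x$ has mean zero on each simplex of $\mathcal T_{l-1}$. Hence $\chi=\sum_x\operatorname{sign}(\mu_x)\chi_x$ is $a$-orthogonal to $V_{l-1}$. The supports of the $\chi_x$ do not overlap, so

$$\|\chi\|_a^2\lesssim h_k^{-d}h_l^{d-2},\qquad-a(\psi,\chi)\ge(1-2^{1-d})\sum_x|\mu_x|-C2^{-dn}.$$

For $n$ above a fixed constant it follows that

$$\|(\mathrm{Id}-\Pi)\psi\|_a\ge|a(\psi,\chi)|/\|\chi\|_a\gtrsim2^{(d-2)n/2}h_k .\tag{4.4}$$

The nodal values of $\psi-J\psi$ are $O(h_l^2)$, so $\|\psi-J\psi\|_a\lesssim h_l$. Since $J$ has norm at most $1$,

$$\|\psi-J^m\psi\|_a\lesssim m2^{-n}h_k .$$

Choose $n=\lceil\log_2m\rceil+n_1$ with a sufficiently large constant $n_1$. Then $\|(\mathrm{Id}-\Pi)J^m\psi\|_a\gtrsim2^{(d-2)n/2}h_k$ by (4.4). Now (4.2) and (4.3) give

$$\zeta\gtrsim2^{(d-2)n}/\kappa_n$$

for every sufficiently large $k$. The right side is $1/n$ for $d=2$ and $1$ for $d=3$. ∎

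**Corollary 4.1.** *For the Laplacian on the unit square,* PJOR *with a fixed $0<\omega\le\min\{\omega_0,1\}$, and $\nu_1=\nu_2$, the supremum over all levels and data of the convergence factor of* TWG, *and likewise of* MGM, *is of exact order $1/\log\nu$ as $\nu\to\infty$.*

*Proof.* Combine Theorems 3.1 and 4.1. ∎
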